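# Geometric Terms and the Elliptic Beta Integral for Homogeneous Random Walks in the Quarter-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive recurrent nearest-neighbour random walks in the quarter-plane that are homogeneous in the sense of Chen, Boucherie and Goseling. The interior steps are assumed to have non-zero drift and to define an irreducible walk on $\mathbb Z^2$. To each such walk we attach two nomes and six parameters, and we show that they satisfy the balancing condition of Spiridonov's elliptic beta integral. Outside an explicit null set of boundary probabilities, the invariant measure is a single contour integral of geometric terms, weighted by a product of elliptic gamma and theta functions. The remaining walks are obtained as limits. If the invariant measure is a finite sum of geometric terms, we find its coefficients in product form and identify its value at the origin with the Frenkel–Turaev sum. Finally, under explicit conditions on the parameters, we give product formulas for the tail constants along the axes, relative to the mass of the origin.

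## 1 Introduction

The invariant measure of a homogeneous random walk in the quarter-plane is sometimes a finite linear combination of geometric terms,
$$
m(i,j)=\sum_{(\rho,\sigma)\in\Lambda}\alpha(\rho,\sigma)\rho^i\sigma^j,\qquad \Lambda\subset(0,1)^2,\quad \alpha(\rho,\sigma)\neq0. \tag{1}
$$
Chen, Boucherie and Goseling [3] showed that the terms then lie on an algebraic curve and form a pairwise-coupled set. If there are several terms, some coefficient is negative. Their notion of homogeneity is stronger than the usual one: a step has its interior probability unless it runs along an axis. Two-node Jackson networks, coupled processors and the two-queue fork-join system are all of this kind.

Sums of geometric terms are exceptional. In a finite sum the coefficients follow from a recursion, which has to terminate at both ends [4]. Infinite sums are produced by the compensation approach [2], but under a regularity condition they require that there are no interior steps to the north, northeast or east [5]. This suggests the following question. *Which function produces the coefficients in (1), and does that function still describe the invariant measure when no such sum exists?*

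We answer this question for positive recurrent walks whose interior steps have non-zero drift and define an irreducible walk on $\mathbb Z^2$. The curve then has genus one, with a parametrization $z\mapsto(x(z),y(z))$ that involves two nomes $p$ and $q$. Our *contributions* for these walks are the following.

First, each axis determines three parameters, and the six parameters always satisfy $a_1\cdots a_6=pq$ (Theorem 1). This is the balancing condition of the elliptic beta integral [17]. The exact power of $p$ comes from positive recurrence.

Second, if the parameters satisfy a non-resonance condition, then
$$
\frac{m(i,j)}{m(0,0)}=\frac1Z\oint x(z)^i\,y(z)^j\,w(z)\,\frac{dz}{2\pi\mathrm iz},
$$
where $w$ and $Z$ are explicit products of elliptic gamma and theta functions (Theorem 2). Non-resonance holds for almost all boundary probabilities, and the other walks are limits (Theorem 3).

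Third, a finite sum (1) occurs only at a resonance. Its coefficients are explicit products, and the Frenkel–Turaev formula [11] gives their total (Theorem 4).

Finally, for generic parameters the measure on an axis is symmetric in all six parameters (Theorem 5). If they lie in the unit disc, it is a moment sequence of the elliptic beta distribution. In this regime, and in one regime with a dominant pole, we obtain the tail constant relative to $m(0,0)$ as a product.

The general methods for these walks are those of [6, 8]. They allow arbitrary boundary transitions, and they express the boundary generating functions through singular integrals and a conformal map. Malyshev [13] writes $m(i,j)$ as an integral over the curve, with these generating functions in the integrand. We take the uniformization of the curve from this theory, but we do not compute any generating function. Decay rates and polynomial corrections along the axes are determined in [12], and a class of walks with three geometric terms is solved in [1]. To our knowledge, the connection with the elliptic beta integral has not been observed before.

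For reflected Brownian motion in a wedge, Dieker and Moriarty [7] give the coefficients of finite sums of exponentials in product form. Theorem 4 is a discrete counterpart, and [10] surveys later work on the Brownian model. Turning each boundary condition into a parity condition on the weight of a contour integral is an idea from diffraction theory, due in this form to Malyuzhinets [14].

Section 2 describes the model and collects the known results that we use. The parameters are constructed in Section 3, and the integral representation is proved in Section 4. Section 5 deals with finite sums and Section 6 with the axes. Section 7 contains examples, and Section 8 concludes.

## 2 Model

The walk lives on $\mathbb N_0^2$ and has steps $(s,t)\in\{-1,0,1\}^2$. A step $(\pm1,0)$ along the horizontal axis has probability $h_{\pm1}$, and a step $(0,\pm1)$ along the vertical axis has probability $v_{\pm1}$. Every other non-zero step that stays in $\mathbb N_0^2$ has probability $p_{s,t}$. With the remaining probability the walk stays put. This probability is $p_{0,0}$ in the interior, and on the axes away from the origin it is
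$$
h_0=1-h_1-h_{-1}-\sum_sp_{s,1},\qquad v_0=1-v_1-v_{-1}-\sum_tp_{1,t}.
$$
This is the model of [3]. Let $(M_x,M_y)$, $(M^h_x,M^h_y)$ and $(M^v_x,M^v_y)$ be the mean steps in the interior, on the horizontal axis and on the vertical axis. **Throughout the paper we assume:**

- **(A1)** The walk is irreducible and positive recurrent.
- **(A2)** The walk on $\mathbb Z^2$ with step distribution $(p_{s,t})$ is irreducible.
- **(A3)** $(M_x,M_y)\ne(0,0)$.

An irreducible walk satisfying (A2) and (A3) is positive recurrent if and only if $\min(M_x,M_y)<0$ and
$$
M_y<0\ \Rightarrow\ M_xM^h_y-M_yM^h_x<0,\qquad M_x<0\ \Rightarrow\ M_yM^v_x-M_xM^v_y<0, \tag{2}
$$
see [8, Theorem 1.2.1] and [12, Lemma 1].

Let $m$ be the invariant probability measure. For all $i,j\ge1$ it satisfies the balance equations
$$
\begin{aligned}
m(i,j)&=\sum_{s,t}m(i-s,j-t)p_{s,t},\\
m(i,0)&=\sum_s\big(m(i-s,0)h_s+m(i-s,1)p_{s,-1}\big),\\
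m(0,j)&=\sum_t\big(m(0,j-t)v_t+m(1,j-t)p_{-1,t}\big).
\end{aligned}\tag{3}
$$
An absolutely summable complex solution of (3) also satisfies balance at the origin, as is seen by summing over all states. It is therefore a multiple of $m$.

Inserting $x^iy^j$ in (3) leaves the defects $x^{i-1}y^{j-1}Q$, $x^{i-1}H$ and $y^{j-1}V$, where
$$
Q(x,y)=xy\Big(\sum_{s,t}p_{s,t}x^{-s}y^{-t}-1\Big),
$$
$$
H(x,y)=x\Big(\sum_sx^{-s}(h_s+yp_{s,-1})-1\Big),\qquad V(x,y)=y\Big(\sum_ty^{-t}(v_t+xp_{-1,t})-1\Big).
$$
Write $Q=Q_2(x)y^2+Q_1(x)y+Q_0(x)$. Then
$$
H=Q_2(x)y-Q_0(1)x+h_1(1-x)+h_{-1}(x^2-x). \tag{4}
$$

**The curve.** Let $K=\{(x,y)\in(0,\infty)^2: Q\le0\}$. In logarithmic coordinates, $K$ is compact and strictly convex with non-empty interior. It projects onto an interval $[x_2,x_3]$, and its lower and upper boundaries are graphs of functions $Y_-\le Y_+$. Its left boundary is the graph of a function $X_-(y)$. Since $\log Y_-$ is convex in $\log\rho$,
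$$
\varphi(\rho)=H(\rho,Y_-(\rho))/\rho\quad\text{is convex in }\log\rho . \tag{5}
$$

Under (A2) and (A3), the discriminant $Q_1^2-4Q_0Q_2$, read as a quartic, has four distinct roots in $\mathbb R\cup\{\infty\}$ [8, Section 2.3]. These branch points include $x_2$ and $x_3$, but not $-x_2$ [12, Lemma 6]. Hence the closure $E$ of $\{Q=0\}$ in $\mathbb P^1\times\mathbb P^1$ is a smooth curve of genus one with two real components. So $E\cong\mathbb C^*/p^{\mathbb Z}$ for some $p\in(0,1)$, compatibly with complex conjugation.

We normalize the coordinate $z\in\mathbb C^*$ so that $z=1$ is the leftmost point of $K$, and so that $\partial K$ is traversed counterclockwise as $z$ decreases from $1$ to $p$. Define $q$ by letting $\sqrt q\in(p,1)$ be the lowest point. The involutions of $E$ that preserve $x$ and $y$ fix $1$ and $\sqrt q$, respectively. Therefore
$$
x(pz)=x(z)=x(1/z),\qquad y(pz)=y(z)=y(q/z). \tag{6}
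$$
The rightmost point of $K$ is $\sqrt p$, the highest is $\sqrt{pq}$, and $p<q<1$. Exchanging the two axes replaces $z$ by $\sqrt q/z$ and leaves $p,q$ unchanged. We write $H(z)$ for $H(x(z),y(z))$, and likewise $V(z)$.

**Special functions.** Let $(z;p)_\infty=\prod_{n\ge0}(1-zp^n)$ and $\theta(z;p)=(z;p)_\infty(p/z;p)_\infty$. We abbreviate $\theta(z)=\theta(z;p)$ and put
$$
(z)_n=\prod_{d=0}^{n-1}\theta(zq^d),\qquad \Gamma(z)=\prod_{d,n\ge0}\frac{1-p^{d+1}q^{n+1}/z}{1-p^dq^nz}.
$$
The function $\Gamma$ is the elliptic gamma function of Ruijsenaars [16]. We write $f(az^{\pm1})=f(az)f(a/z)$ and $(a,b,\dots)_n=(a)_n(b)_n\cdots$. The following identities are used freely:
$$
\theta(p/z)=\theta(z),\qquad \theta(pz)=\theta(1/z)=-z^{-1}\theta(z),
$$
$$
\Gamma(qz)=\theta(z)\Gamma(z),\quad \Gamma(pz)=\theta(z;q)\Gamma(z),\quad\Gamma(z)\Gamma(pq/z)=1,\quad \frac1{\Gamma(z^{\pm1})}=\theta(z)\theta(1/z;q).
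$$
Closed contours are oriented counterclockwise, and $\mathbb T$ is the unit circle. For $a_1\cdots a_6=pq$, let
$$
\Delta(z)=\frac{\prod_{k=1}^6\Gamma(a_kz^{\pm1})}{\Gamma(z^{2})\Gamma(z^{-2})},\qquad N=\frac{\prod_{1\le k<l\le6}\Gamma(a_ka_l)}{(p;p)_\infty(q;q)_\infty}.
$$
The *elliptic beta integral* [17], [15, (1.2.5)] states that
$$
\frac12\oint_{\mathbb T}\Delta(z)\frac{dz}{2\pi\mathrm iz}=N\qquad\text{if all }|a_k|<1. \tag{7}
$$
The *Frenkel–Turaev sum* [11], [15, (1.3.6)] states that if $b_1\cdots b_6=q$, $b_1b_4=q^{-\ell}$ with $\ell\in\mathbb N_0$, and no denominator vanishes, then
$$
1+\sum_{n=1}^\ell q^n\theta(b_1^2q^{2n})\,\frac{(qb_1^2)_{n-1}\prod_{k=2}^6(b_1b_k)_n}{\prod_{k=1}^6(qb_1/b_k)_n}
=\frac{\big(qb_1^2,\ \frac q{b_2b_3},\ \frac q{b_2b_5},\ \frac q{b_3b_5}\big)_\ell}{\big(\frac{qb_1}{b_2},\ \frac{qb_1}{b_3},\ \frac{qb_1}{b_5},\ \frac q{b_1b_2b_3b_5}\big)_\ell}. \tag{8}
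$$

## 3 Parameters of a random walk

The parameters come from the zeros of $H$ and $V$ on $E$. A point of $E$ determines $z$ only up to a power of $p$, and $\Gamma$ is sensitive to this choice. We first construct two curves that select the right representatives.

**Lemma 1.** *There are interior points $(r_1,r_2)$ of $K$ in $(0,1)^2$, arbitrarily close to $(1,1)$, with $H(r_1,Y_-(r_1))<0$ and $V(X_-(r_2),r_2)<0$.*

*Proof.* The gradient of $Q$ at $(1,1)$ is $-(M_x,M_y)$, and $\min(M_x,M_y)<0$. So interior points of $K$ in $(0,1)^2$ accumulate at $(1,1)$. By symmetry it suffices to show that $\varphi(\rho)<0$ for all $\rho<1$ close to $1$. The roots of $Q(1,\cdot)$ are $1$ and $Q_0(1)/Q_2(1)$, and $H(1,1)=Q_2(1)-Q_0(1)=-M_y$.

If $M_y>0$, then $Y_-(1)=1$ and $\varphi(1)<0$.

If $M_y=0$, then $(1,1)$ is the rightmost point of $K$, so $(1-Y_-(\rho))/(1-\rho)\to\infty$ as $\rho\uparrow1$. The claim follows from $H(1,1)=0$ and $\partial_yH(1,1)>0$.

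If $M_y<0$, then $Y_+(1)=1$ and $Y_+'(1)=-M_x/M_y$. From $Q_2Y_-=Q_0/Y_+$ we get
$$
\varphi(\rho)=\sum_s\rho^{-s}\big(h_s+p_{s,1}/Y_+(\rho)\big)-1 .
$$
Hence $\varphi(1)=0$ and $\varphi'(1)=(M_xM^h_y-M_yM^h_x)/M_y$, which is positive by (2). ∎

Fix such a point $(r_1,r_2)$.

**Lemma 2.** *There are Jordan curves $C_x$ and $C_y$ around the origin with the following properties. Here $\Omega_+$ is the exterior of $C_x$, and $\Omega_-$ is the interior of $C_y$ without the origin.*

*(a) The component $A_x$ of $\{|x(z)|<r_1\}$ containing $1$ is an annulus with inner boundary $C_x$ and outer boundary $1/C_x$, and its closure embeds in $E$. It contains $\mathbb T$, and $x(\mathbb T)=[x_1,x_2]$ with $|x_1|<x_2$. The function $x$ maps $C_x$ bijectively onto $\{|x|=r_1\}$, and $|y|\le Y_-(r_1)$ on $C_x$.*

*(b) Likewise, the component $A_y$ of $\{|y(z)|<r_2\}$ containing $\sqrt q$ is an annulus with outer boundary $C_y$ and inner boundary $q/C_y$, and its closure embeds in $E$.*

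*(c) The set $\Omega=\Omega_+\cap\Omega_-$ is an annulus and equals $A_x\cap A_y$. Moreover,*
$$
1/\Omega_-\subset\Omega_+,\quad q/\Omega_+\subset\Omega_-,\quad p^{-1}\Omega_+\subset\Omega_+,\quad p\Omega_-\subset\Omega_-,\quad p^{-1}\Omega_+\cap(1/\Omega_+)=\emptyset. \tag{9}
$$

*Proof.* Let $|x|=\rho\in(x_2,x_3)$. If $Y_-(\rho)<|y|<Y_+(\rho)$, then $|Q+xy|<|xy|$. By Rouché's theorem, one root of $Q(x,\cdot)$ has modulus at most $Y_-(\rho)$. The other root, possibly infinite, has modulus at least $Y_+(\rho)$. So no branch point has modulus $\rho$, and the preimage in $E$ of the circle $|x|=r_1$ consists of two curves, each mapped bijectively onto it.

The disc $|x|<r_1$ therefore contains an even number of branch points. It contains $x_2$ but not $x_3$, so it contains exactly two, namely $x_2$ and a real $x_1$ with $|x_1|<x_2$. Its preimage in $E$ is an annulus that retracts onto the preimage of $[x_1,x_2]$.

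On $\mathbb T$ the function $x$ is real, by (6). Along the upper half of $\mathbb T$ it decreases from $x_2$ to the next branch point. Hence the preimage of $[x_1,x_2]$ is the image of $\mathbb T$ in $E$. It follows that the closed annulus lifts to pairwise disjoint annuli $p^d\overline{A_x}$, $d\in\mathbb Z$, and that $A_x$ is invariant under $z\mapsto1/z$.

The inner boundary $C_x$ contains the point $z_x\in(\sqrt p,1)$ with $x(z_x)=r_1$. There $y=Y_-(r_1)$, so $C_x$ carries the smaller root. This proves (a), and (b) follows by exchanging the axes.

On $C_x$ we have $|y|\le Y_-(r_1)<r_2$. Also $z_x\in(\sqrt{pq},\sqrt{q/p})$, so $y$ is monotone between $z_x$ and $\sqrt q$. Thus $C_x\subset A_y$, and by symmetry $C_y\subset A_x$. From the inside outwards, the curves therefore come in the order
$$
q/C_y,\qquad C_x,\qquad C_y,\qquad 1/C_x .
$$
Since different lifts are disjoint, $pC_y$ lies inside the first of these and $p^{-1}C_x$ lies outside the last. All claims in (c) follow from this order. ∎

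Let $a_0\in[p,1]$ be the point with $x(a_0)=y(a_0)=1$. Let $u_x$ be a pole of $x$ and $u_y$ a pole of $y$, and put
$$
D(z)=\theta(u_xz^{\pm1}),\qquad \tilde D(z)=\theta(u_y/z)\,\theta(u_yz/q).
$$
The zeros of $D$ and $\tilde D$ are the poles of $x$ and $y$, respectively. Moreover $D(1/z)=D(z)$ and $\tilde D(q/z)=\tilde D(z)$.

**Theorem 1 (Balancing condition).** *There are $a_1,\dots,a_6$, with $1/a_1,1/a_2,1/a_3$ strictly between $C_x$ and $p^{-1}C_x$ and with $a_4,a_5,a_6$ strictly between $pC_y$ and $C_y$, such that $HD^2$ and $V\tilde D^2$ are non-zero constant multiples of*
$$
F(z)=z^{-1}\prod_{k=0}^3\theta(a_kz)\qquad\text{and}\qquad\tilde F(z)=z\,\theta(a_0z/q)\prod_{k=4}^6\theta(a_k/z),
$$
*respectively. They satisfy*
$$
a_1a_2a_3=p/a_0,\qquad a_4a_5a_6=qa_0,\qquad\text{and hence}\qquad a_1\cdots a_6=pq .
$$

*Proof.* On $E$ we have $(Q_2y)^2+Q_1\,Q_2y+Q_0Q_2=0$, so $Q_2y=O(1+|x|^2)$. By (4), the function $f=HD^2$ is therefore holomorphic on $\mathbb C^*$. It satisfies
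$$
f(pz)=p^{-2}z^{-4}f(z). \tag{10}
$$

We compute the winding number of $f$ along $C_x$. By Lemmas 1 and 2,
$$
|H/x+1|\le\varphi(r_1)+1<1\qquad\text{on }C_x, \tag{11}
$$
so $H/x$ has winding number $0$. The function $x$ has winding number $-1$, because $C_x$ is the inner boundary of $A_x$. The function $D$ has no zeros in $\overline{A_x}$, so its winding number may be computed along $\mathbb T$, where it is $0$ by symmetry. Thus $f$ has winding number $-1$.

By (10) and the argument principle, $f$ has four zeros between $C_x$ and $p^{-1}C_x$. One of them is $1/a_0$. Indeed, $1/a_0\in[1,1/p]$ and $x(1/a_0)=1>r_1$, so this point lies in the required region. It corresponds to $(1,Q_0(1)/Q_2(1))$, where $H$ vanishes by (4). Call the other zeros $1/a_1,1/a_2,1/a_3$.

The function $g=f/\prod_{k=0}^3\theta(a_kz)$ is holomorphic without zeros, and
$$
g(pz)=p^{-2}a_0a_1a_2a_3\,g(z).
$$
So $zg'/g$ is holomorphic on $E$ and hence constant, and $g$ is a monomial. Each $\theta(a_kz)$ has winding number $0$ along $C_x$, because its zeros $p^{-n}/a_k$ lie outside $C_x$ and its zeros $p^{n+1}/a_k$ lie inside, for $n\ge0$. Hence $g$ is a multiple of $z^{-1}$, and this forces $a_0a_1a_2a_3=p$.

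For the vertical axis we first locate $a_0$. A point $z\in[\sqrt q,1]$ has $x(z)\le r_1$ if $z\ge z_x$, and $y(z)<r_2$ otherwise. So $a_0\in(p,\sqrt q)$. In the coordinate $\sqrt q/z$ of the reflected walk, the point $(1,1)$ is then represented by $a_0'=p\sqrt q/a_0\in[p,1]$.

Let $a_1',a_2',a_3'$ be the parameters just constructed, for the reflected walk, and put $a_{k+3}=\sqrt q\,a_k'$. Since $\theta(a_0'\sqrt q/z)=\theta(a_0z/q)$, we obtain the stated form of $V\tilde D^2$. Finally, $a_4a_5a_6=q^{3/2}p/a_0'=qa_0$. ∎

Each of the two triples is unique up to order, and is therefore closed under complex conjugation. The triples do not depend on $(r_1,r_2)$. Indeed, by (5), $\varphi$ is negative between any two admissible values of $r_1$. By (11), no zero of $f$ is crossed when $C_x$ moves accordingly. The same applies to $C_y$.

## 4 Integral of geometric terms

In this section we express the invariant measure in terms of the six parameters.

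**Definition 1 (Weight).** The weight of the walk is
$$
w(z)=\theta(z^2;q)\,\theta(a_0/z)\prod_{k=1}^3\Gamma(a_kz)\Gamma(qa_k/z)\prod_{k=4}^6\Gamma(a_kz)\Gamma(a_k/z).
$$

The poles of $w$ lie in $\Pi_+\cup\Pi_-$, where, with $d,n\ge0$,
$$
\Pi_+=\{p^{-d}q^{-n}/a_k: 1\le k\le6\},\qquad \Pi_-=\{p^dq^{n+1}a_k:1\le k\le3\}\cup\{p^dq^na_k:4\le k\le6\}.
$$
The first two inclusions in (9) give $q^{-1}\Omega_+\subset\Omega_+$ and $q\Omega_-\subset\Omega_-$. Together with Theorem 1 and the rest of (9), this shows that
$$
\Pi_+\subset\Omega_+,\qquad \Pi_-\subset\Omega_- .
$$
It also shows that points with $d\ge1$ cannot belong to $\Pi_+\cap\Pi_-$.

**Definition 2 (Resonance).** The walk is *resonant* if $\Pi_+\cap\Pi_-\ne\emptyset$. Equivalently, $a_ka_lq^n=1$ for some $1\le k\le l\le6$ and some integer $n\ge0$, where $n\ge1$ is required if $l\le3$.

A Jordan curve is *separating* if it has $0$ and $\Pi_-$ in its interior and $\Pi_+$ in its exterior. Only finitely many points of $\Pi_\pm$ lie in $\Omega$. So a non-resonant walk has a smooth separating curve in $\Omega$.

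**Theorem 2 (Integral representation).** *Consider a non-resonant walk satisfying (A1)–(A3), and let $C\subset\Omega$ be a separating curve. Then*
$$
Z=\theta(a_1a_2)\theta(a_1a_3)\theta(a_2a_3)\,\frac{\prod_{1\le k<l\le6}\Gamma(a_ka_l)}{(p;p)_\infty(q;q)_\infty}
$$
*is finite and non-zero, and for all $i,j\ge0$,*
$$
\frac{m(i,j)}{m(0,0)}=\frac1Z\oint_Cx(z)^iy(z)^j\,w(z)\frac{dz}{2\pi\mathrm iz}. \tag{12}
$$
*In particular,*
$$
\frac1{m(0,0)}=\frac1Z\oint_C\frac{w(z)}{(1-x(z))(1-y(z))}\frac{dz}{2\pi\mathrm iz}.
$$

The proof rests on three lemmas. Let $I(i,j)$ denote the integral in (12), and let $c=\theta(a_1a_2)\theta(a_1a_3)\theta(a_2a_3)$, so that $Z=cN$. The first lemma is the continuous form of pairwise coupling: geometric terms with a common coordinate cancel each other's defects on an axis.

**Lemma 3.** *The function $I$ is an absolutely summable solution of (3).*

*Proof.* On $C$ we have $|x|<r_1$, $|y|<r_2$ and $Q=0$. This gives summability and balance in the interior.

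From $\Gamma(qz)=\theta(z)\Gamma(z)$ we obtain
$$
w(z)F(z)=z^{-1}\theta(z^2;q)\cdot\theta(a_0z^{\pm1})\prod_{k=1}^3\Gamma(qa_kz^{\pm1})\prod_{k=4}^6\Gamma(a_kz^{\pm1}), \tag{13}
$$
$$
w(z)\tilde F(z)=z\,\theta(z^2;q)\cdot\theta(a_0/z)\theta(a_0z/q)\prod_{k=1}^6\Gamma(a_kz)\Gamma(qa_k/z). \tag{14}
$$
Under $z\mapsto1/z$, the factor $z^{-1}\theta(z^2;q)$ changes sign and the rest of (13) is invariant. Under $z\mapsto q/z$, the factor $z\theta(z^2;q)$ changes sign and the rest of (14) is invariant.

For $i\ge1$, the defect of $I$ at $(i,0)$ is a constant multiple of $\oint_C\Phi\,dz/z$, where $\Phi=x^{i-1}D^{-2}wF$. We have $\Phi(1/z)=-\Phi(z)$, so a change of variables gives
$$
\oint_{1/C}\Phi\,\frac{dz}z=-\oint_C\Phi\,\frac{dz}z .
$$
By (13), the poles of $\Phi$ in $A_x$ lie in $\Pi_-\cup(1/\Pi_-)$, and $1/\Pi_-\subset\Pi_+$. Both $C$ and $1/C$ lie in $A_x$, enclose $0$ and $\Pi_-$, and exclude $1/\Pi_-$. By Cauchy's theorem the two integrals are equal, so they vanish.

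For the defect at $(0,j)$ we argue in the same way with $y^{j-1}\tilde D^{-2}w\tilde F$, the annulus $A_y$ and the curve $q/C$. By (14), the poles now lie in $\Pi_+\cup(q/\Pi_+)$, and $q/\Pi_+\subset\Pi_-$. ∎

**Lemma 4.** *For any non-zero complex parameters with $a_0a_1a_2a_3=p$ and $a_1\cdots a_6=pq$,*
$$
F(z)-F(1/z)=c\,z^{-1}\theta(z^2),\qquad w(z)+w(1/z)=c\,\Delta(z). \tag{15}
$$
*If in addition $\Pi_+\cap\Pi_-=\emptyset$, then $\oint_Cw\,dz/(2\pi\mathrm iz)=Z$ for every separating curve $C$.*

*Proof.* The first identity is a form of the Weierstrass addition formula. Both $F(z)-F(1/z)$ and $z^{-1}\theta(z^2)$ satisfy (10). The former vanishes at $\pm1$ and $\pm\sqrt p$, which represent the four simple zeros of the latter. So their quotient is constant. For generic $a_0$, evaluation at $z=a_0$ gives the value $\prod_{k=1}^3\theta(a_0a_k)=c$. The general case follows by continuity.

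The second identity follows from the first, because
$$
w(z)=z^{-1}\theta(z^2;q)F(1/z)\prod_{k=1}^6\Gamma(a_kz^{\pm1})\qquad\text{and}\qquad -z^{-2}\theta(z^2;q)=\theta(z^{-2};q).
$$

If $|a_1|,\dots,|a_6|<1$, then $\mathbb T$ is separating, and the last claim follows from (15) and (7). The parameters with $\Pi_+\cap\Pi_-=\emptyset$ form the complement of an analytic hypersurface in $\{a_1\cdots a_6=pq\}\cong(\mathbb C^*)^5$, and this complement is connected. On it, the integral does not depend on $C$ and is holomorphic. So is $Z$, once $\theta(a_ka_l)\Gamma(a_ka_l)$ is written as $\Gamma(qa_ka_l)$ for $k<l\le3$. The identity theorem completes the proof. ∎

**Lemma 5.** *Every walk satisfying (A1)–(A3) has $c\neq0$. If the walk is non-resonant, then $I$ is not identically zero.*

*Proof.* By (4), $H(z)-H(1/z)=Q_2(x)\,(y(z)-y(1/z))$, which is not identically zero. Hence $c\ne0$ by (15).

Suppose that $I(i,0)=0$ for all $i$. The weight has finitely many poles in $A_x$, so there is a non-zero polynomial $R$ for which $R(x)w$ is holomorphic on $A_x$. We move the contour to $\mathbb T$ and symmetrize, and find
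$$
\frac c2\oint_{\mathbb T}x^iR(x)\Delta(z)\frac{dz}z=0\qquad\text{for all }i\ge0 .
$$
The function $x$ is real and injective on the upper half of $\mathbb T$. So the polynomials in $x$ are dense among the continuous functions on $\mathbb T$ that are invariant under $z\mapsto1/z$. It follows that $R(x)\Delta$ vanishes on $\mathbb T$, which is false. ∎

*Proof of Theorem 2.* By Lemmas 3 and 5, $I$ is a non-zero multiple of $m$. By Lemma 4, $I(0,0)=Z$. Since $m(0,0)>0$, we obtain $Z\neq0$ and (12). The last formula follows by summing over $i$ and $j$. ∎

Resonant walks are rare, and (12) determines their invariant measures as well.

**Theorem 3 (Resonant walks).** *Fix interior probabilities satisfying (A2) and (A3). The vectors $(h_1,h_{-1},v_1,v_{-1})$ that give a resonant walk satisfying (A1) form a Lebesgue null set.*

*The lazy version of a resonant walk, obtained by halving the probabilities of all non-zero steps, is a limit of non-resonant walks satisfying (A1)–(A3) that differ from it only on the axes. Along any such sequence, the right-hand side of (12) converges to $m(i,j)/m(0,0)$.*

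*Proof.* The holomorphic solutions of (10) that vanish at $1/a_0$ form a space of dimension three. The functions
$$
\big(Q_2(x)y-Q_0(1)x\big)D^2,\qquad(1-x)D^2,\qquad(x^2-x)D^2
$$
belong to this space and are linearly independent. By (4), every triple close to $(a_1,a_2,a_3)$ with the same product therefore arises from complex $(h_1,h_{-1})$ close to the given values. By the argument principle, symmetric polynomials in the triple are holomorphic in $(h_1,h_{-1})$. The same holds for the vertical axis.

Near a given walk, only exponents $n\le n_0$ can occur in Definition 2, for some $n_0$. Consider the product of $1-a_ka_lq^n$ over all $(k,l,n)$ allowed there with $n\le n_0$. It is holomorphic in $(h_{\pm1},v_{\pm1})$ and not identically zero. Its real zeros form a null set, which proves the first claim.

Passing to the lazy version multiplies $Q$, $H$ and $V$ by $1/2$ and does not change $m$. We can then increase $h_{\pm1}$ and $v_{\pm1}$ by arbitrary small amounts. This preserves irreducibility and (2), so an approximating sequence exists.

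Along such a sequence the ratios $m(i,j)/m(0,0)$ are bounded for each state, by the reciprocal of the probability of a fixed path from $(i,j)$ to the origin. Every pointwise limit is a non-negative invariant measure of the limiting walk, with value $1$ at the origin. A recurrent walk has only one such measure. ∎

## 5 Values of the coefficients

We now return to finite sums. The path structure of $\Lambda$ and a recursion for the coefficients are known from [3, 4]. The next theorem solves the recursion and evaluates the resulting sum. Put $b_k=a_k$ for $1\le k\le5$ and $b_6=a_6/p$.

**Theorem 4 (Coefficients).** *Consider a walk satisfying (A1)–(A3) whose invariant measure is a finite sum (1). After reordering within the two triples, $a_1>0$ and $a_1a_4=q^{-\ell}$ for an integer $\ell\ge0$. With $u_n=a_1q^n$, the set $\Lambda$ consists of the points $(x(z),y(z))$ with*
$$
z=1/u_n\quad(0\le n\le\ell)\qquad\text{and}\qquad z=u_n\quad(1\le n\le\ell).
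$$
*Their coefficients are, respectively,*
$$
\alpha_n=\alpha_0\,q^n\,\frac{\theta(a_0a_1q^n)}{\theta(a_0a_1)}\,\frac{\prod_{k=1}^3(qb_1b_k)_n\prod_{k=4}^6(b_1b_k)_n}{\prod_{k=1}^6(qb_1/b_k)_n}\qquad\text{and}\qquad\beta_n=-\alpha_n\frac{F(1/u_n)}{F(u_n)}, \tag{16}
$$
*where*
$$
\frac{\alpha_0}{m(0,0)}=\frac{\big(\frac{qa_1}{a_2},\ \frac{qa_1}{a_3},\ \frac{qa_1}{a_5},\ \frac q{a_1a_2a_3a_5}\big)_\ell}{\big(qa_1^2,\ \frac q{a_2a_3},\ \frac q{a_2a_5},\ \frac q{a_3a_5}\big)_\ell}. \tag{17}
$$

We use three facts from [3, Theorems 1 and 4, Lemma 6]:

- The set $\Lambda$ lies on $\{Q=0\}$.
- The graph on $\Lambda$ that joins points with a common coordinate is connected.
- The sum of $\alpha H$ over the points with a given $\rho$ vanishes, and so does the sum of $\alpha V$ over the points with a given $\sigma$.

**Lemma 6.** *The set $\Lambda$ has the form stated in Theorem 4.*

*Proof.* Choose $(r_1,r_2)$ so that $\Lambda\subset(0,r_1)\times(0,r_2)$. Represent each point of $\Lambda$ by some $z\in[\sqrt p,1/\sqrt p)$. The points with $z\ge\sqrt{q/p}$ lie on the upper right arc of $\partial K$, where no point of $K$ is larger in both coordinates. Since $(r_1,r_2)\in K$, we have $z<\sqrt{q/p}$. Then $x$ is monotone between $1$ and $z$, and $y$ is monotone between $\sqrt q$ and $z$. Hence $z\in A_x\cap A_y=\Omega$.

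By Lemma 2, distinct points $z,z'\in\Omega$ share the coordinate $x$ exactly when $zz'=1$, and share $y$ exactly when $zz'=q$. A cycle in the graph would give $q^nz=z$ with $n\neq0$. So the graph is a path whose edges alternate between the two types. An end of the path without a partner in $x$ is a zero of $H$, and an end without a partner in $y$ is a zero of $V$.

Suppose that the path has $2n$ points. By symmetry, we may assume that both ends $z<z'$ lack a partner in $x$. Then $zz'=q^n<1$. So $z<1$ lies on the lower boundary of $K$, and $z<z'<1/z$ gives $x(z')<x(z)<r_1$. Since $\varphi(x(z))=0>\varphi(r_1)$, (5) yields $\varphi(x(z'))>0$. As $H$ increases in $y$, we get $H(z')>0$, a contradiction.

The path thus has $2\ell+1$ points and leads from a zero of $H$ to a zero of $V$. Both lie in $\Omega$ and have $x,y<1$. By Theorem 1, we may label them $1/a_1$ and $a_4$. Applying $z\mapsto q/z$ and $z\mapsto1/z$ alternately gives the points $1/u_0,u_1,1/u_1,\dots,u_\ell,1/u_\ell=a_4$. ∎

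*Proof of Theorem 4.* By Theorem 1 and the symmetries of $D$ and $\tilde D$, the boundary conditions read
$$
\alpha_nF(1/u_n)+\beta_nF(u_n)=0,\qquad \alpha_{n-1}\tilde F(1/u_{n-1})+\beta_n\tilde F(u_n)=0\qquad(1\le n\le\ell).
$$
On $(0,\infty)^2$, $H$ is strictly increasing in $y$ and $V$ is strictly increasing in $x$. So the two function values in one relation cannot both vanish. Since the coefficients are non-zero, neither vanishes. This justifies the divisions below and gives the formula for $\beta_n$.

With $u=u_n$ and $0\le n<\ell$, we obtain
$$
\frac{\alpha_{n+1}}{\alpha_n}=\frac{\tilde F(1/u)\,F(qu)}{\tilde F(qu)\,F(1/(qu))}
=\frac{q^2u^2}p\,\frac{\theta(a_0qu)}{\theta(a_0u)}\,\frac{\prod_{k=1}^3\theta(qa_ku)\prod_{k=4}^6\theta(a_ku)}{\prod_{k=1}^6\theta(qu/a_k)} .
$$
Here we used $\theta(a_k/(qu))=-(a_k/(qu))\,\theta(qu/a_k)$ and $a_1\cdots a_6=pq$. Furthermore,
$$
\frac{\theta(a_6u)}{\theta(qu/a_6)}=\frac p{qu^2}\,\frac{\theta(b_6u)}{\theta(qu/b_6)} .
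$$
Multiplying the ratios gives (16).

By (15),
$$
\alpha_n+\beta_n=\alpha_n\,\frac{c\,\theta(u_n^2)}{\prod_{k=0}^3\theta(a_ku_n)},\qquad\text{where } c=\theta(a_0a_1)\theta(a_1a_2)\theta(a_1a_3).
$$
Inserting (16) shows that $(\alpha_n+\beta_n)/\alpha_0$ is the $n$-th term of (8). We have $b_1\cdots b_6=q$ and $b_1b_4=q^{-\ell}$. The last denominator on the right of (8) equals $(q^{-\ell}b_6/b_1)_\ell$, which is a non-zero multiple of $(qb_1/b_6)_\ell$ and so does not vanish. Since $m(0,0)=\alpha_0+\sum_{n=1}^\ell(\alpha_n+\beta_n)$, formula (17) follows from (8). ∎

## 6 Measure on the axes

In the weight $w$, the horizontal and vertical parameters play different roles. On an axis this difference disappears. We treat the horizontal axis; the vertical one follows by reflection.

**Theorem 5.** *Consider a non-resonant walk satisfying (A1)–(A3). Suppose that none of the points $q^na_k$, with $n\ge0$ and $1\le k\le6$, lies on $\mathbb T$. Let $U$ be the finite set of these points outside $\mathbb T$. Then*
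$$
\frac{m(i,0)}{m(0,0)}=\frac1{2N}\oint_{\mathbb T}x(z)^i\Delta(z)\frac{dz}{2\pi\mathrm iz}+\frac1N\sum_{u\in U}\operatorname*{Res}_{z=u}\frac{x(z)^i\Delta(z)}z. \tag{18}
$$

*Proof.* We move $C$ to $\mathbb T$ within $A_x$. By (9), the points of $\Pi_+$ with $d\ge1$ lie outside $\mathbb T$, and those of $\Pi_-$ lie inside. So the points of $\Pi_+$ inside $\mathbb T$ form the set $1/U$, and the points of $\Pi_-$ outside $\mathbb T$ belong to $U$. Both $U$ and $1/U$ lie in $A_x$.

Next we show that $U\cap\Pi_+=\emptyset$. Since $U\subset1/\Omega_+$, a common point has $d=0$ and gives a relation $a_ka_lq^n=1$. By non-resonance, $n=0$ and $k,l\le3$. For $k\ne l$ this contradicts $c\neq0$, and for $k=l$ it puts $a_k$ on $\mathbb T$. Consequently $w$ is regular on $U\setminus\Pi_-$, and
$$
I(i,0)=\oint_{\mathbb T}x^iw\,\frac{dz}{2\pi\mathrm iz}+\sum_{u\in U}\Big(\operatorname*{Res}_{z=u}-\operatorname*{Res}_{z=1/u}\Big)\frac{x^iw}z .
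$$
The substitution $z\mapsto1/z$ turns minus the residue at $1/u$ into the residue of $x^iw(1/z)/z$ at $u$. Now (18) follows from (15) and $Z=cN$. ∎

**Corollary 1 (Tail constants).** *Assume (A1)–(A3).*

*(a) If $|a_k|<1$ for $1\le k\le6$, then $m(i,0)/m(0,0)$ is the $i$-th moment of $x(z)$ under the probability measure $\Delta(z)\,dz/(4\pi\mathrm iNz)$ on $\mathbb T$. With $\kappa=x''(1)/(2x_2)$, as $i\to\infty$,*
$$
\frac{m(i,0)}{m(0,0)}\sim\frac{(p;p)^3_\infty(q;q)^3_\infty\prod_{k=1}^6\Gamma(a_k)^2}{2\sqrt\pi\,\kappa^{3/2}\prod_{1\le k<l\le6}\Gamma(a_ka_l)}\ i^{-3/2}\,x_2^{\,i}.
$$

*(b) Suppose that the hypotheses of Theorem 5 hold and that all parameters of modulus greater than $1$ are positive. Suppose also that $a_k>1$ is larger than the moduli of the other five parameters. With $l,l'$ ranging over $\{1,\dots,6\}\setminus\{k\}$,*
$$
\frac{m(i,0)}{m(0,0)}\sim\frac{\prod_{l}\Gamma(a_l/a_k)}{\Gamma(a_k^{-2})\prod_{l<l'}\Gamma(a_la_{l'})}\ x(a_k)^i .
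$$

*Proof.* (a) The walk is non-resonant and $U=\emptyset$. The parameters are closed under conjugation, so on $\mathbb T$,
$$
\Delta(z)=\Big|(1-z^2)(pz^2;p)_\infty(qz^2;q)_\infty\prod_{k=1}^6\Gamma(a_kz)\Big|^2 .
$$
This gives the first statement. By Theorem 1, $|a_k|>pq$, so $\Gamma(a_k)\neq0$. For $z=e^{\mathrm i\psi}$ and $\psi\to0$,
$$
\Delta(z)\sim4\psi^2(p;p)_\infty^2(q;q)_\infty^2\prod_{k=1}^6\Gamma(a_k)^2,\qquad x(z)=x_2\exp\big(-\kappa\psi^2+O(\psi^4)\big).
$$
Elsewhere on $\mathbb T$ we have $|x|<x_2$, by Lemma 2. Laplace's method gives the asymptotics.

(b) Here $U\subset(1,a_k]$, and $a_k<p^{-1/2}$ because $a_k\in A_x$. The function $x$ increases on $[1,a_k]$. At $z=a_k$ the only singular factor of $\Delta(z)/z$ is $\Gamma(a_k/z)/z$, which has a simple pole with residue $1/((p;p)_\infty(q;q)_\infty)$. This yields the stated term, which dominates (18) if it is non-zero.

The term could vanish only if $a_l=p^{d+1}q^{n+1}a_k$ for some $l$ and $d,n\ge0$. Then $a_l/p\in\Pi_-\subset\Omega_-$. But Theorem 1 places $a_l/p$ outside $1/C_x$ for $l\le3$, and outside $C_y$ for $l\ge4$. In both cases $a_l/p\notin\Omega_-$. ∎

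## 7 Examples

Our first example checks the formulas against a classical solution.

**Example 1 (Fork-join queue).** Let $p_{1,1}=\lambda$ and $p_{-1,0}=p_{0,-1}=h_{-1}=v_{-1}=\mu$, with $\lambda+2\mu=1$ and $\varrho=\lambda/\mu\in(0,1)$. All other non-zero steps have probability zero. Then $[x_1,x_2]=[0,\varrho]$, and $H=\mu x-\lambda/y$ on $E$.

The points $(\varrho,1)$, $(1,1)$, $(0,\infty)$, $(\infty,0)$ and $(\infty,\infty)$ correspond to $z=1$, $q$, $-1$, $-\sqrt q$ and $-q$. The last two have the same $x$, so $q^{3/2}=p$. The function $H$ vanishes at $z=\pm1$. Theorem 1 and the symmetry of the walk now give
$$
a_0=q,\qquad(a_1,\dots,a_6)=(1,\,-1,\,-\sqrt q,\,\sqrt q,\,-\sqrt q,\,-q).
$$
The walk is non-resonant. The factor $\theta(z^2;q)$ cancels the poles of $w$ at $\pm1$, so the contour can be moved to $\mathbb T$, and (18) holds with $U=\emptyset$.

Besides the formula for $\Gamma(z^{\pm1})$ in Section 2, we have
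$$
\Gamma(\sqrt q\,z^{\pm1})=\frac1{\theta(\sqrt q\,z;q)},\qquad\Gamma(-qz^{\pm1})=\frac{\theta(-z)}{\theta(-z;q)} .
$$
After cancellation,
$$
\Delta(z)=\frac{\theta(\sqrt p\,z)\,\theta(-\sqrt p\,z)}{\theta(-\sqrt q\,z^{\pm1})}.
$$
Comparing zeros and poles shows that $\Delta^2$ is a multiple of $(x-x_3)(x-x_4)$, where $x_4$ is the fourth branch point. The form $dz/z$ is a multiple of $dx/\sqrt{x(x-\varrho)(x-x_3)(x-x_4)}$. So the elliptic beta distribution becomes the arcsine law on $[0,\varrho]$, and
$$
\frac{m(i,0)}{m(0,0)}=\binom{2i}i\Big(\frac\varrho4\Big)^i .
$$
This agrees with the solution of Flatto and Hahn [9].

The second example shows that the condition of Corollary 1(a) holds on a non-empty open set of walks.

**Example 2.** In Example 1, take instead $h_1=v_1=\varepsilon$ and $h_{-1}=v_{-1}=\mu+\delta$, where $\delta$ is small and $0<\varepsilon<\varrho\delta$. By (4), $H$ now equals $(1-\varrho)(\varepsilon-\varrho\delta)<0$ at $z=1$, and $\varepsilon>0$ at $z=-1$.

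The unperturbed $H$ is positive just to the right of $1$. By its factorization in Theorem 1, it is then negative just to the left of $-1$. Both simple zeros therefore move outside $\mathbb T$, and all six parameters have modulus less than one. This persists under further small changes of all transition probabilities.

## 8 Conclusion

For walks satisfying (A1)–(A3), finite sums of geometric terms are terminating cases of an elliptic hypergeometric integral. Its parameters are the points where the boundary curves meet the interior curve, and positive recurrence makes them balanced. The mass of the origin corresponds to the elliptic beta integral for a non-resonant walk, and to the Frenkel–Turaev sum for a finite sum.

Several limitations remain. The probability $m(0,0)$ itself is obtained as an explicit integral and not as a product. For resonant walks that are not finite sums, we give only the limit formula of Theorem 3. Walks with zero drift are not covered. Neither are those that violate (A2), which include the walks of the compensation approach. We expect the cases with a curve of genus zero to correspond to known degenerations of the elliptic beta integral, but we have not proved this.
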